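# Online Coresets for Binary Losses: Guarantees and Limits Beyond Sensitivity Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity sampling is the standard way to compress a data stream while preserving the cumulative loss of every hypothesis up to a factor $1\pm\epsilon$. For binary losses it retains $\tilde O(DL)$ points, where $D$ is the eluder dimension of the stream and $L$ is the log-cardinality of the class. Offline, $\tilde O(D)$ points suffice. We ask how much of the factor $L$ is needed when each point must be retained or discarded on arrival, and show that it can be reduced polynomially but cannot be removed. For every class, $\tilde O(DL^{0.605})$ points suffice, even against an adaptive adversary. For some classes, $\tilde\Omega(DL^{4/7})$ points are necessary, even against an oblivious one. This determines the optimal exponent to within $0.034$. The upper bound combines sequential brackets with a maximal inequality for sets that are determined only in hindsight.

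## 1 Introduction

A coreset is a small weighted subsample on which every hypothesis has nearly the same loss as on the full data. In sequential learning, coresets are often built online, and the data may depend on which earlier points were kept. For general classes, the usual method samples each point according to its sensitivity and takes a union bound over the class. The resulting size is an eluder dimension times a log-cardinality. Brakensiek and Guruswami [7] showed that for binary losses the second factor is unnecessary offline. Their construction looks at the entire dataset, which leaves open what can be achieved online.

In this paper we show that the online answer is polynomially far from both of these bounds. We first give a maximal inequality in which the random set being counted need not be adapted (Section 2). We then use it to construct online coresets for every binary class (Section 3). Finally, we prove a lower bound for all online samplers (Section 4). The two exponents, $0.605$ and $4/7\approx0.571$, do not match, and we do not determine the exact value. All proofs are in the supplementary material.

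### 1.1 Setting

Let $\mathcal F$ be a class of functions $\mathcal X\to\{0,1\}$. Points $x_1,\dots,x_n$ arrive in order, with $n\ge3$. On seeing $x_t$, an *online sampler* irrevocably assigns it a weight $v_t\ge0$. The point is *retained* if $v_t>0$. The sampler maintains an *$\epsilon$-coreset* if
$$
\Big|\sum_{u\le t}v_uf(x_u)-\sum_{u\le t}f(x_u)\Big|\le\epsilon\sum_{u\le t}f(x_u)\qquad\text{for all }f\in\mathcal F,\ t\le n.
$$
An *oblivious* adversary fixes the stream in advance. An *adaptive* adversary chooses $x_t$ after seeing all earlier coin flips and weights.

### 1.2 The Eluder Length of a Stream

We identify $x_t$ with $t$, and $f$ with the set $\{t:f(x_t)=1\}$. A *witness* of $t$ is a set $f\cap[t-1]$ with $f\in\mathcal F$ and $t\in f$. A set $S\subseteq[n]$ is a *chain* if every $t\in S$ has a witness disjoint from $S$. The *eluder length* of the stream is the size of its largest chain. This is the eluder dimension relative to the zero function [14, 17], evaluated along the stream. Passing to a substream cannot increase it.

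We assume that the eluder length is always at most $D\ge1$, and that the sampler knows $\mathcal F$, $n$ and $D$.

**Example 1 (Classification).** Let $\mathcal F$ consist of the zero-one losses of a class of classifiers. Minimizing the weighted loss on an $\epsilon$-coreset gives a $\frac{1+\epsilon}{1-\epsilon}$-approximate empirical risk minimizer at every time.

**Example 2 (Empirical distances).** Given a finite binary class $\mathcal H$, let $\mathcal F=\{\mathbf 1\{h\ne h'\}:h,h'\in\mathcal H\}$. A coreset preserves all empirical distances in $\mathcal H$, which is the subsampling task used for reinforcement learning in [13]. We may take $D$ to be the eluder dimension of $\mathcal H$.

### 1.3 Related Literature

**Online sensitivity sampling.** Sensitivity sampling [15] was developed online for matrices in [10] and for general classes in [13]. Its robustness to adaptive inputs was studied in [8, 12]. The online sensitivities of a binary class sum to $O(D\log n)$, as follows from Lemma 1 below. The framework of Kenneth-Mordoch and Sapir [12] therefore retains $\tilde O(\epsilon^{-2}D\log|\mathcal F|)$ points, the best general bound we know of. They ask, for cuts and subspace embeddings, whether the cost of their union bound can be avoided. Goranci et al. [11] avoid it for spectral approximation. We address this question for arbitrary binary classes.

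**Offline sparsification.** Every unweighted set system on $n$ points has a coreset of size $\epsilon^{-2}\operatorname{polylog}(n)$ times its non-redundancy [7]. Non-redundancy is the order of the largest permutation submatrix of the incidence matrix, so it is at most $D$. Our lower bound rules out an online analogue.

**Sequential empirical processes.** Alon et al. [2] characterize robust *additive* approximation by the Littlestone dimension. We use predictable upper brackets in the sense of van de Geer [19]. Like Bibaut et al. [6], we bracket the unweighted class rather than the weighted process. Indexing brackets by small traces resembles the container method [4, 18]. We also use minimax duality to pass to a Bayesian problem as in [9], multiplicative potentials as in online set cover [1], and repeated peeling as in [16].

## 2 A Maximal Inequality for Sets Determined in Hindsight

The points that ought to have been retained can often be recognized only after they have passed. The following inequality is designed for this situation.

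Let $(\mathcal G_t)$ be a filtration and let $Z\subseteq[n]$ be any random set, not necessarily adapted. Write $z_t=\Pr(t\in Z\mid\mathcal G_t)$. A *certifier* for $Z$ consists of adapted stakes $g_t\in[0,1]$ and an adapted set $\Phi\subseteq[n]$ of *flags* such that, almost surely,
$$
\sum_{u\in Z\cap(t^-,t]}g_u\ge1\qquad\text{for every }t\in\Phi .
$$
Here $t^-$ is the flag preceding $t$, or $0$ if there is none.

**Theorem 1.** *Let $(g^i,\Phi^i)$, $i\in[N]$, be certifiers for $Z$. For every random index $I\in[N]$,*
$$
\mathbb E|\Phi^I|\le3\ln N+3\,\mathbb E\sum_{t=1}^ng_t^Iz_t .
$$

**Remark 1 (The role of flags).** The left side cannot be replaced by $\mathbb E\sum_{t\in Z}g_t^I$. For example, let $Z$ be one of $N$ equal intervals, chosen uniformly and revealed at the end, and let $g^i$ indicate interval $i$. The correct index collects $n/N$, while its compensator is $n/N^2$. Flags count only those successes that are certified one after another.

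## 3 Applications to Guarantees for Online Coresets

Call $P\subseteq[n]$ a *pool* with *key* $A$ if $P\cap A=\emptyset$ and every $t\in P$ has a witness contained in $A$. Every pool is a chain. Pools that are nearly as large as their keys are the obstacle to random subsampling. Our main technical result says that an online rule can intersect all of them.

**Theorem 2 (Hitting all pools).** *There is an absolute constant $C$ such that the following holds for all integers $s\ge\Lambda\ge C\ln n$. Some deterministic online rule selects at most $Ds^{0.605}\Lambda^C$ points and intersects every pool of size $\lceil s/\Lambda\rceil$ that has a key of size at most $s$.*

**Theorem 3 (Online coresets).** *There is an absolute constant $C$ with the following property. Suppose $\mathcal F$ has Littlestone dimension at most $L\in[1,\infty]$, and let $\epsilon,\delta\in(0,1/2)$. Some online sampler retains at most*
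$$
D\,\min(L,D)^{0.605}\Big(\frac{\ln(n/\delta)}{\epsilon}\Big)^{C}
$$
*points and, against every adaptive adversary, maintains an $\epsilon$-coreset with probability at least $1-\delta$.*

The Littlestone dimension is at most $\log_2|\mathcal F|$. At fixed accuracy, and up to factors polylogarithmic in $n$, Theorem 3 thus replaces $\log|\mathcal F|$ in the sensitivity bound by $(\log|\mathcal F|)^{0.605}$.

**Remark 2 (Outline of the argument).** Draw a pool and its key from a prior, and ask how much advice can help to predict the pool. Sample the stream at rate $1/k$ and reveal the key on this sample, which takes about $s/k$ bits. Outside a set of about $kD$ points, this reduces the eluder length to about $s/k$. By Theorem 1, the stream then splits into about $s/k$ windows in which those exceptional points carry little weight. Each window is a smaller instance of the same problem. The exponent comes from optimizing a sequence of such reductions.

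## 4 A Lower Bound for Online Coresets

**Theorem 4.** *There is an absolute constant $c>0$ such that, for arbitrarily large $L$, there are a class with $\log_2|\mathcal F|\le L$, a number $D$, and a distribution over streams of length $n\le L^4$ with the following properties.*

1. *Every stream has eluder length at most $D$, and $n\ge c\,DL^{4/7}/\ln^2L$.*
2. *Every online sampler that retains at most $n/100$ points fails to produce a $1/3$-coreset at time $n$ with probability at least $0.96$.*

*This holds even if the sampler may reweight its retained points at the end.*

Let $\gamma^*$ be the infimum of the exponents $\gamma$ for which $D(\log|\mathcal F|)^\gamma\operatorname{polylog}(n)$ points always suffice at $\epsilon=\delta=1/3$. Theorems 3 and 4 give
$$
4/7\le\gamma^*\le0.605
$$
for both kinds of adversary.

**Remark 3 (Comparison to [7]).** Each stream in Theorem 4 has an offline coreset of size $D\operatorname{polylog}(L)$. The polynomial loss is therefore caused by having to discard points on arrival. Here $D$ bounds the eluder length of the streams, as in Section 1.2. The eluder dimension of the class over all of $\mathcal X$ may be larger.

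## 5 Conclusions and Future Work

Sensitivity sampling's general bound is polynomially suboptimal for binary losses, yet no online method attains the offline bound. The exact exponent remains open. Our sampler is obtained by solving a finite game and is not computationally efficient, and we have not optimized its dependence on $\epsilon$ or $\log n$. Our lower bound has $D\approx L^3$, so the exponent could also depend on the relative sizes of $D$ and $L$.

---

# Supplementary Material

## A Proof of the maximal inequality

Fix one certifier. Set $X_0=1$ and
$$
X_t=X_{t-1}\big(1-\tfrac12g_tz_t\big)\big(1+\tfrac12\mathbf 1\{t\in\Phi\}\big).
$$
This process is positive and adapted, and it does not increase between flags. For $t\in\Phi$, the certifier property therefore gives
$$
X_{t-1}\le\sum_{u\in Z\cap(t^-,t]}g_uX_{u-1}.
$$
Also, $X_t-X_{t-1}\le\frac12X_{t-1}(\mathbf 1\{t\in\Phi\}-g_tz_t)$. Summing over $t$,
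$$
X_n\le1+\tfrac12\sum_ug_uX_{u-1}\big(\mathbf 1\{u\in Z\}-z_u\big).
$$
Each summand has mean zero, since $g_uX_{u-1}$ is $\mathcal G_u$-measurable. Hence $\mathbb EX_n\le1$.

Since $1-x/2\ge e^{-x}$ on $[0,1]$, we have $\ln X_n\ge|\Phi|\ln(3/2)-\sum_tg_tz_t$. By Jensen's inequality,
$$
\mathbb E\ln X_n^I\le\ln\mathbb E\sum_iX_n^i\le\ln N.
$$
Theorem 1 follows because $\ln(3/2)>1/3$. ∎

## B Proof of the hitting theorem

### B.1 Preliminary lemmas

Fix a stream and sets $B,V\subseteq[n]$.

- A set $S$ is a *$B$-chain* if every $t\in S$ has a witness disjoint from $S\cup B$.
- A set $S\subseteq V$ is a *$(V,B,\sigma)$-pool* if it has a key $A'\subseteq V\setminus S$ with $|A'|\le\sigma$ such that every $t\in S$ has a witness disjoint from $B\cup(V\setminus A')$.

Both properties pass to subsets. In the next two lemmas, suppose that every $B$-chain in $V$ has at most $d$ points, where $d\ge1$.

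**Lemma 1 (Packing).** *For every $\sigma>0$ and integer $r\ge1$, there is $Z\subseteq V$ with $|Z|\le2d\max(1,2\sigma/r)$ such that every $(V,B,\sigma)$-pool has fewer than $r$ points outside $Z$.*

*Proof.* Let $Z$ be the union of a maximal family of disjoint such pools of size $r$, and let $N$ be their number. Choose each independently with probability $\theta=\min(1,r/(2\sigma))$. The points that lie in a chosen pool and in no chosen pool's key form a $B$-chain. Each pool is disjoint from its own key, so this chain has expected size at least
$$
\theta Nr-\theta^2N\sigma\ge\theta Nr/2.
$$
Thus $Nr\le2d/\theta$. ∎

**Lemma 2 (Sequential brackets).** *Let $k\ge1$, let $h\ge1$ be an integer, and let $R$ contain each point of $V$ independently with probability $1/k$. There is a set $Z\subseteq V$, depending on $R$, with $\mathbb E|Z|\le81kd\ln n$ and the following property. For every $T\subseteq[n]$ with $|T|\le h$, every $(B\cup(R\setminus T))$-chain in $V\setminus Z$ has fewer than $h$ points.*

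*Proof.* For any $T\subseteq[n]$, define
$$
G(T)=\{t\in V:t\text{ has a witness disjoint from }B\cup(R\setminus T)\}.
$$
This set increases with $T$. The set $(G(T)\cap R)\setminus T$ is a $B$-chain, so $|G(T)\cap R|\le d+|T|$.

Whether $t\in G(T)$ depends only on $R\cap[t-1]$, and $\mathbb Ee^{-\mathbf 1\{t\in R\}}\le e^{-1/(2k)}$ for $t\in V$. Therefore
$$
\mathbb E\exp\big(|G(T)|/(2k)-|G(T)\cap R|\big)\le1.
$$
Apply Markov's inequality at level $n^{2|T|+3}$ and take a union bound. With probability at least $1-n^{-2}$,
$$
|G(T)|\le m(d+|T|)\quad\text{for all }T,\qquad m:=8k\ln n. \tag{1}
$$
If (1) fails, take $Z=V$. This adds at most $1$ to $\mathbb E|Z|$.

Suppose (1) holds. Start from $Z'=\emptyset$. While some $T$ with $|T|\le h$ has $|G(T)\setminus Z'|>2mh$, add $G(T)$ to $Z'$. After $j\ge1$ steps, applying (1) to the union of the chosen sets $T$ gives
$$
2mhj<|Z'|\le m(d+jh).
$$
Hence $jh<d$ and $|Z'|\le2md$.

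Now let $|T|\le h$, and let $S\subseteq V\setminus Z'$ be a $(B\cup(R\setminus T))$-chain. Consider one of the witnesses certifying this, and a point $u\in V$ in that witness. The part of the witness preceding $u$ is itself a witness of $u$, so $u\in G(T)$. It follows that $S$ is a $(V\setminus Z',B,2mh)$-pool, with key $G(T)\setminus(Z'\cup S)$.

By Lemma 1 with $r=h$, adding at most $8md$ points to $Z'$ gives the required set $Z$. ∎

### B.2 Reduction to a Bayesian problem

Put $p=\lceil s/\Lambda\rceil$. In the rest of Appendix B, $x\lesssim y$ means $x\le\Lambda^{O(1)}y$, and an event is *negligible* if it has probability $O(1/\Lambda)$. The constants never depend on $n,D,s,\Lambda$, on the number $M$ below, or on the prior. In particular, $\ln n\lesssim1$ and $s\lesssim p$.

We consider rules that observe only the family $\mathcal W_t$ of witnesses of each arriving point. A *target* consists of the witness families of a stream of eluder length at most $D$, a pool $P$ of size $p$, and a key $A$ of $P$ with $|A|\le s$. There are finitely many targets and finitely many deterministic rules.

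Given a prior on targets, let $J$ be uniform on $P$ conditionally on all other variables. Call the prior *$M$-hard* if $\Pr(J\in K)\le1/\Lambda$ for every rule whose selected set $K$ always has at most $M$ points. We will prove that
$$
\text{an $M$-hard prior exists only if }M\lesssim Ds^{0.605}. \tag{2}
$$

This implies Theorem 2. Take an integer $M$ just above the bound in (2). By the minimax theorem, there is a mixture of rules whose marginal selection probabilities satisfy $\sum_tq_t\le M$ and $\sum_{t\in P}q_t\ge p/\Lambda$ on every target. Each $q_t$ depends only on $\mathcal W_1,\dots,\mathcal W_t$. The points with $q_t\ge1/\Lambda$ number at most $M\Lambda$ and intersect every such $P$.

**Advice.** Fix an $M$-hard prior and put $\kappa=D/M$. *Advice* consists of finite public randomness $\xi$, independent of the target, and an arbitrary random variable $I$ with finitely many values. Its *size* is the logarithm of the number of values of $I$. Its filtration and posterior are
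$$
\mathcal G_t^I=\sigma(\xi,I,\mathcal W_1,\dots,\mathcal W_t),\qquad \pi_t^I=\Pr(t\in P\mid\mathcal G_t^I).
$$
Write $\pi^I(S)=\sum_{t\in S}\pi_t^I$. Every $\mathcal G^I$-adapted process $\phi$ satisfies
$$
\mathbb E\sum_t\pi^I_t\phi_t=p\,\mathbb E\phi_J. \tag{3}
$$

Let $\pi^0$ be the posterior without advice. Then
$$
\Pr(\pi^0_J>\Lambda p/M)\le2/\Lambda. \tag{4}
$$
Indeed, by Markov's inequality, more than $M$ points exceed this threshold with probability at most $1/\Lambda$. Hardness applies to the rule that selects the first $M$ of them.

Call a pair $(b,w)$ *admissible* if, for every advice of size $\lesssim s^{1-b}$, we have $\pi_J^I\lesssim\kappa s^w$ outside a negligible event. Precisely, for every $c$ there must be $c'$ such that, for all parameters and all hard priors, size at most $\Lambda^cs^{1-b}$ implies
$$
\Pr\big(\pi_J^I>\Lambda^{c'}\kappa s^w\big)\le c'/\Lambda.
$$
Increasing $w$ preserves admissibility.

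### B.3 The recursion

**Lemma 3.** *Let $q\ge0$, let $1=a_0\ge a_1\ge\dots\ge a_{q+1}\ge0$, and let $w\ge a_1$. Put $\Delta_l=a_{l-1}-2a_l+a_{l+1}$. If $(a_l,w-\Delta_l)$ is admissible for $l=1,\dots,q$, then $(a_q-a_{q+1},w)$ is admissible.*

*Proof.* Put $b=a_q-a_{q+1}$ and $\zeta=\kappa s^w$. Fix advice $I$ of size $\lesssim s^{1-b}$. We must show that $\pi^I_J\lesssim\zeta$ outside a negligible event. All filtrations below include the public randomness of $I$.

**The invariant.** For $l=0,\dots,q$, we construct advice $I_l$ of size $\lesssim s^{1-a_l}$, with filtration $\mathcal G^l$ and posterior $\pi^l$. We also construct:

- $\mathcal G^l$-adapted sets $B_l$ and $U_l$;
- a partition of $[n]$ into intervals, called *windows*, whose set of right endpoints is $\mathcal G^l$-adapted;
- a random set $Z_l$, which need not be adapted.

They will satisfy the following, with $D_0=D$ and $1\le D_l\lesssim s^{a_{l-1}-a_l}$ for $l\ge1$.

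(a) We have $B_l\cap A=\emptyset$. Each window contains at most $\lceil s^{a_l}\rceil$ points of $A$. The expected number of windows is $\lesssim s^{1-a_l}$.

(b) The event $J\notin U_l$ is negligible.

(c) For each window $W$, every $B_l$-chain in $V_W:=(W\cap U_l)\setminus Z_l$ has at most $D_l$ points.

(d) $\mathbb E\,\pi^l(Z_l)\lesssim\zeta s$.

For $l=0$, take constant $I_0$, one window, $U_0=[n]$ and $B_0=Z_0=\emptyset$.

**Room to enlarge $Z_l$.** Suppose level $l$ has been constructed. Outside a negligible event, $\pi_J^l\le\theta_l$. Here $\theta_0=\Lambda p/M$ by (4), and $\theta_l\lesssim\kappa s^{w-\Delta_l}$ for $l\ge1$ by hypothesis. Delete from $U_l$ all points with $\pi^l_t>\theta_l$. This preserves (a)–(d). In both cases,
$$
\theta_lD_ls^{a_{l+1}-a_l}\lesssim\zeta,
$$
where for $l=0$ we use $a_1\le w$. Consequently, if $Z^+$ is obtained from $Z_l$ by adding points of $U_l$, then
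$$
\mathbb E|Z^+\setminus Z_l|\lesssim s^{1-a_l}D_ls^{a_{l+1}}\quad\Longrightarrow\quad\mathbb E\,\pi^l(Z^+)\lesssim\zeta s. \tag{5}
$$

**Revealing a trace of the key.** Let $l<q$. Put $k=s^{a_{l+1}}$ and $h=\lceil\Lambda s^{a_l}/k\rceil$. Let $R$ contain each point of $[n]$ with probability $1/k$, independently across points and of everything so far. Add $R$ to the public randomness. This does not change $\pi^l$.

Apply Lemma 2 to each $V_W$, with $B=B_l$, $d=D_l$ and random set $R\cap V_W$. Add the resulting sets to $Z_l$ to obtain $Z^+$. By (a) and (5), $\mathbb E\,\pi^l(Z^+)\lesssim\zeta s$.

Let $T=A\cap R$ if this set has at most $\Lambda s/k$ points, and let $T=\star$ otherwise. Let $Q$ consist of every $\lceil k\rceil$-th point of $A$. Set $I_{l+1}=(I_l,T,Q)$. The pair $(T,Q)$ takes $N$ values, where $\ln N\lesssim s/k$, so $I_{l+1}$ has the required size.

If $T=\star$, put $B_{l+1}=B_l$ and $U_{l+1}=\emptyset$. Otherwise put
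$$
B_{l+1}=B_l\cup(R\setminus T),\qquad U_{l+1}=\{t\in U_l:|T\cap W(t)\cap[t]|\le h\},
$$
where $W(t)$ is the level-$l$ window containing $t$. Then $B_{l+1}\cap A=\emptyset$. Property (b) follows from Markov's inequality, because
$$
\mathbb E|A\cap R|\le s/k,\qquad\mathbb E|A\cap R\cap W(J)|\le2s^{a_l}/k.
$$

These definitions make sense for every candidate value of $(T,Q)$, true or not. For every candidate,
$$
\text{each $B_{l+1}$-chain of $h$ points in $W\cap U_{l+1}$ intersects }Z^+, \tag{6}
$$
for every level-$l$ window $W$. To see this, let $t$ be the last point of the chain, and apply the conclusion of Lemma 2 to the set $T\cap W\cap[t]$.

**Refining the windows.** Put $\tau=\zeta k$ and scan the stream. At time $t$, let $V'$ consist of the points of $U_{l+1}$ since the last cut, including $t$ if it belongs to $U_{l+1}$. Raise a flag if every set $Y\subseteq V'$ that intersects all $h$-point $B_{l+1}$-chains in $V'$ has $\pi^{l+1}(Y)\ge\tau$. Cut after $t$ if $t$ is flagged, belongs to $Q$, or ends a level-$l$ window. These cuts define the new windows.

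Run this scan for each of the $N$ candidate values. To do so, substitute the candidate into $\pi_t^{l+1}$, viewed as a function of its conditioning variables and set to zero where undefined. Each scan is adapted to $\mathcal G^l$.

By (6), $Z^+\cap V'$ is always one of the sets $Y$ above. Each scan is therefore a certifier for $Z^+$, with stakes $\min(1,\pi_t^{l+1}/\tau)$. Let $z_t=\Pr(t\in Z^+\mid\mathcal G_t^l)$. Two applications of (3) give
$$
\mathbb E\sum_t\pi_t^{l+1}z_t=p\,\mathbb Ez_J=\mathbb E\sum_t\pi_t^lz_t=\mathbb E\,\pi^l(Z^+). \tag{7}
$$
By Theorem 1, the expected number of flags for the true value of $(T,Q)$ is at most
$$
3\ln N+3\,\mathbb E\,\pi^l(Z^+)/\tau\lesssim s/k.
$$
Since $|Q|\le s/k$, and the cuts at $Q$ leave at most $\lceil k\rceil$ points of $A$ per window, (a) holds at level $l+1$.

No flag occurs before the last point of a new window. Each new window thus has a set $Y$ with $\pi^{l+1}(Y)<\tau$ that intersects all of its $h$-point $B_{l+1}$-chains in $U_{l+1}$ that omit its last point. Let $Z_{l+1}$ be the union of these sets. Then (c) holds with $D_{l+1}=h$. Moreover,
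$$
\mathbb E\,\pi^{l+1}(Z_{l+1})\lesssim\tau s/k=\zeta s,
$$
which is (d). This completes the construction.

**The last level.** Since $a_q\ge b$, we can choose $H$ with $1\le H\lesssim s^{1-b}$ that bounds both the size of $I$ and the expected number of level-$q$ windows. Put
$$
\sigma=\lceil s^{a_q}\rceil,\qquad r=\max\big(1,\lfloor p/(\Lambda H)\rfloor\big).
$$
Then $s^b\lesssim r$. Call $S$ a *local pool* if, for some window $W$, it is a $(W,B_q,\sigma)$-pool contained in $U_q$. Whether $S$ is a local pool is $\mathcal G^q_{\max S}$-measurable. By (a), each set $P\cap W\cap U_q$ is a local pool.

Apply Lemma 1 to each $V_W$, and now let $Z^+$ be the union of $Z_q$ and the resulting sets. Each window adds $\lesssim D_qs^{a_q-b}=D_qs^{a_{q+1}}$ points. By (5),
$$
\mathbb E\,\pi^q(Z^+)\le\zeta'p\quad\text{for some }0<\zeta'\lesssim\zeta.
$$
Every local pool has fewer than $r$ points outside $Z^+$.

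*Case $r=1$.* The set $E$ of all $t$ for which $\{t\}$ is a local pool is adapted, and $P\cap U_q\subseteq E\subseteq Z^+$. By (3), $\Pr(J\in U_q)\le\zeta'$. By (b), either $\zeta'\ge1/2$, so that $\pi_J^I\le1\lesssim\zeta$, or $\Lambda=O(1)$, so that every event is negligible. The claim holds in both cases.

*Case $r\ge2$.* Here $rH\le p/\Lambda$. Let $\pi'$ be the posterior for the combined advice $(I_q,I)$, and put
$$
E=\{t\in U_q:\pi'_t\ge\Lambda\zeta'\}.
$$
Raise a flag whenever the points of $E$ since the last flag contain a local pool of size $2r$. At least $r$ of its points lie in $Z^+$. For each candidate value of $I$, we thus obtain a $\mathcal G^q$-adapted certifier for $Z^+$ with stakes
$$
\mathbf 1\{t\in E\}/r\le\pi_t'/(r\Lambda\zeta').
$$
Theorem 1 and the calculation in (7) bound the expected number of flags for the true value by $3H+3p/(r\Lambda)$.

Cut the stream after all flags and window ends. Each piece contains at most $2r$ points of $P\cap E$. Hence
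$$
\mathbb E|P\cap E|\le2r\Big(4H+\frac{3p}{r\Lambda}\Big)\le\frac{14p}{\Lambda}.
$$
With (b), this shows that $\pi'_J<\Lambda\zeta'$ outside a negligible event. Finally, (3) gives
$$
\Pr(\pi_J^I>\Lambda\pi'_J)=\frac1p\,\mathbb E\sum_t\pi'_t\mathbf 1\{\pi'_t<\pi_t^I/\Lambda\}\le\frac1\Lambda.
$$
So $\pi_J^I\le\Lambda^2\zeta'\lesssim\zeta$ outside a negligible event. ∎

### B.4 Proof of Theorem 2

We apply Lemma 3 four times.

1. Taking $q=0$ shows that $(b,1-b)$ is admissible for $b\in[0,1]$.

2. For $w\in[1/2,2/3]$, take $(a_0,a_1,a_2)=(1,w,4w-2)$. Then $w-\Delta_1=1-a_1$, so $(2-3w,w)$ is admissible. Equivalently, $(b,(2-b)/3)$ is admissible for $b\in[0,1/2]$.

3. For $w\in[4/7,5/8]$, append $a_3=(28w-16)/3$. Then $w-\Delta_2=(2-a_2)/3$, so $((10-16w)/3,w)$ is admissible. Equivalently, $(b,(10-3b)/16)$ is admissible for $b\in[0,2/7]$.

4. Take $w=0.605$, $q=7$, $a_0=1$, $a_8=a_7$, and the values below, in thousandths. Each $w_l$ comes from the indicated earlier step, rounded up, so $(a_l,w_l)$ is admissible.

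| $l$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $a_l$ | 605 | 420 | 313 | 248 | 209 | 189 | 184 |
| $\Delta_l$ | 210 | 78 | 42 | 26 | 19 | 15 | 5 |
| $w_l$ | 395 | 527 | 563 | 579 | 586 | 590 | 591 |
| Step used | 1 | 2 | 2 | 3 | 3 | 3 | 3 |

Every column has $w_l+\Delta_l\le w$. Hence $(0,0.605)$ is admissible.

Now use the advice $I=P$. Its size is at most $p\ln n\lesssim s$, and $\pi^I_J=1$ always. Once $\Lambda$ exceeds an absolute constant, admissibility forces $1\lesssim\kappa s^{0.605}$. This is (2), and Theorem 2 follows. ∎

## C Proof of the coreset guarantee

Put $G=\lceil\log_2(2n/\delta)\rceil$, $\eta=\epsilon/(2G)$ and $\Lambda=\lceil C_0\epsilon^{-2}\ln^3(n/\delta)\rceil$, where $C_0$ is a large constant. If $\Lambda\ge n$, retain everything. Assume from now on that $\Lambda<n$.

**The sampler.** There are $G$ stages. Stage $i$ retains some of its input points with weight $2^{i-1}$. It passes each remaining point to stage $i+1$ with probability $1/2$, using a fresh coin. With probability at least $1-\delta/2$, no point passes through all stages.

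Consider one stage, with times and witnesses defined relative to its own input stream. It retains the following points.

- It retains every point that has a witness of size at most $\Lambda$. By Lemma 1 with $r=1$, there are at most $4D\Lambda$ of these.
- For each $s\in\{2\Lambda,4\Lambda,\dots\}$ with $s\le\min(2n,\Lambda L,\Lambda D)$, it runs $\Lambda$ copies of the rule of Theorem 2 in succession. Copy $j$ sees the substream $V_j$ not selected by earlier copies for this $s$, and selects $K_j$. All selected points are retained.

Summing over stages, scales and copies gives the size bound of Theorem 3.

**A small sequential cover.** Fix a dyadic scale $2\Lambda\le s\le2n$. We construct at most $(n+1)^{3s/\Lambda}$ online binary predictors with the following property. For every $f$ and $t$ with $|f\cap[t]|\le s$, one predictor agrees with $f\cap[t]$ on all unretained points. Its output at a point is determined before that point's coin is tossed.

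If $s>\Lambda L$, we use the following result of [5]. For a class of Littlestone dimension at most $L$, there are at most $(n+1)^L$ deterministic predictors, depending only on the points seen so far, such that on every stream each $f$ agrees with one of them. We also specify $t$, and output zero afterwards.

Next suppose $s\le\Lambda\min(L,D)$. The sets $K_j$ are disjoint, so some $j$ has $|f\cap K_j\cap[t]|\le s/\Lambda$. Give the predictor $j$, $t$ and this intersection. It reconstructs $f$ on $V_j\cap[t]$ in order. At $u\in V_j\setminus K_j$, it guesses $1$ exactly when $u$ has a witness, relative to the substream $V_j$, contained in $f\cap V_j\cap[u-1]$.

This guess is correct whenever $u\in f$. The errors form a pool in $V_j$ with key $f\cap V_j\cap[t]$, and they avoid $K_j$. By Theorem 2 there are at most $s/\Lambda$ of them. Give the predictor their locations as well. It then reconstructs $f$ on $V_j\cap[t]$, which includes all unretained points up to $t$. The number of descriptions is at most
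$$
\Lambda n(n+1)^{2s/\Lambda}\le(n+1)^{3s/\Lambda}.
$$

If $s>\Lambda D$, every pool has fewer than $s/\Lambda$ points. The same reconstruction then works on the entire input stream, with no selected set.

**Concentration.** Truncate each predictor after its $s$-th output of $1$. For an unretained point $u$, let $\varepsilon_u=1$ if it is passed on and $\varepsilon_u=-1$ otherwise. By the Azuma–Hoeffding inequality [3], a predictor $c$ satisfies
$$
\Pr\Big(\Big|\sum_{u\text{ unretained}}\varepsilon_uc_u\Big|>\sqrt{2sx}\Big)\le2e^{-x}.
$$
Take $x=(3s/\Lambda)\ln(n+1)+\ln(4nG/\delta)$. For large $C_0$, we have $\sqrt{2sx}\le\eta s/2$.

Take a union bound over predictors, scales and stages. With probability at least $1-\delta/2$, every stage satisfies
$$
\Big|\sum_{u\le t,\ u\text{ unretained}}\varepsilon_uf(x_u)\Big|\le\eta\,|f\cap[t]|\qquad\text{for all }f,t.
$$
Indeed, the sum vanishes if $|f\cap[t]|\le\Lambda$, since all those points are retained. Otherwise use the scale with $s/2<|f\cap[t]|\le s$.

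Each stage therefore changes each weighted prefix loss by a factor in $[1-\eta,1+\eta]$. Since $(1+\eta)^G\le1+\epsilon$ and $(1-\eta)^G\ge1-\epsilon$, Theorem 3 follows. ∎

## D Proof of the lower bound

### D.1 A preliminary lemma

**Lemma 4.** *Let $V_\sigma\subseteq[n]$, $\sigma\in\Sigma$, have at most $v$ points each, and suppose $6\ln(4|\Sigma|)\le u\le v$. There are sets $X_\sigma\subseteq V_\sigma$ of size at most $u$ with the following property. For every $X\subseteq[n]$ and positive integer $y\ge(4v/u)\ln|\Sigma|$,*
$$
\#\{\sigma:|V_\sigma\cap X|\ge y,\ X_\sigma\cap X=\emptyset\}\le16\,\frac vu\,\frac{|X|}y\ln n.
$$

*Proof.* Include each point of $V_\sigma$ in $X_\sigma$ with probability $u/(2v)$, all independently. By Chernoff's bound, some size constraint fails with probability at most $|\Sigma|e^{-u/6}\le1/4$.

Fix a nonempty $X$ and $y$. Let $j$ be the least integer exceeding the claimed bound. The probability that $j$ indices qualify is at most
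$$
\big(|\Sigma|e^{-uy/(2v)}\big)^j\le e^{-juy/(4v)}\le n^{-4|X|}.
$$
The sum over $X$ and $y\le n$ is less than $1/2$. ∎

### D.2 Proof of Theorem 4

Let $\lambda$ be a large integer. Put $g=\lambda^{13}$, $n=g\lambda^{12}$ and $\ell=\ln n$.

**The stream.** There are $\lambda^3$ consecutive *epochs*. Each epoch consists of $\lambda^4$ *blocks*, each block of $\lambda^2$ *rounds*, and each round of $\lambda$ *bursts*. A burst contains $\lambda^2$ points from each of $g$ *columns*.

When a round ends, one of its bursts is declared its winner. When an epoch ends, one of its blocks is declared its winner. All winners are uniform and independent. The point $x_t$ records $t$ and all declarations made before time $t$. The stream is thus oblivious.

**Assigning rounds to columns.** There are $\lambda^9$ rounds in total. Put $m=\lceil24g\lambda^8\ell\rceil$. We choose a set $Q_j$ of at most $2\lambda^3$ rounds for each column $j$, with the following property. For every integer vector $(m_r)$ indexed by rounds, with $0\le m_r\le g\lambda^2$ and $\sum_rm_r=m$,
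$$
\sum_{r\in Q_j}m_r\ge\frac{m}{2\lambda^6}\quad\text{for all but at most $\lambda^9$ columns }j. \tag{8}
$$

To obtain these sets, include each round in each $Q_j$ independently with probability $\lambda^{-6}$. All size constraints hold with probability tending to one. For a fixed vector and column, Chernoff's bound shows that the inequality in (8) fails with probability at most $e^{-m/(8g\lambda^8)}\le n^{-3}$. It fails for $\lambda^9$ columns with probability at most $n^{-2\lambda^9}$. There are at most $n^{\lambda^9}$ vectors, so suitable sets exist.

**The class.** A *seed* $\sigma$ specifies a column $j$, a guess of the winning block of every epoch, and a guess of the winning burst of every round in $Q_j$. There are $\exp(O(\lambda^3\ell))$ seeds. A *local seed* $\rho\in[\lambda]^{\lambda^2}$ guesses the winning burst of every round of one block.

Apply Lemma 4 three times to obtain the following fixed sets.

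| Set | Chosen from | $v$ | $u$ |
|---|---|---|---|
| $X_\sigma$ | all points | $n$ | $\lambda^7/12$ |
| $Y_\sigma$ | the bursts guessed by $\sigma$, in all columns | $2g\lambda^5$ | $\lambda^7/12$ |
| $W_\rho$ | the positions in one column of one block | $\lambda^5$ | $\lambda^4/12$ |

A hypothesis consists of:

- a seed $\sigma$, with column $j$;
- a local seed for each of the $\lambda^3$ blocks that $\sigma$ guesses;
- a *free set*, which is any subset of the $\lambda^7$ points of column $j$ in the bursts guessed by these local seeds.

Its *marked points* are those of $X_\sigma$, $Y_\sigma$ and the free set, together with a copy of $W_\rho$ in column $j$ of each guessed block, where $\rho$ is that block's local seed. The hypothesis equals $1$ at $x_t$ exactly when $t$ is marked and none of its guesses has been refuted before $t$.

We have $\log_2|\mathcal F|\le\lambda^7+O(\lambda^5\ell)\le L:=2\lambda^7$, and $n\le L^4$. A hypothesis with an empty free set has at most $\lambda^7/4$ marked points.

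**Failure of small samplers.** Let $P_j$ be the $\lambda^7$ points of column $j$ that lie in winning bursts of winning blocks. Each point belongs to $\bigcup_jP_j$ with probability $\lambda^{-5}$, independently of the decision to retain it. If the retained set $K$ has at most $n/100$ points, then
$$
\mathbb E\sum_j|K\cap P_j|\le g\lambda^7/100.
$$
With probability at least $0.96$, some column therefore has $|K\cap P_j|\le\lambda^7/4$.

Consider the two hypotheses in this column whose guesses are all correct and whose free sets are $\emptyset$ and $P_j\setminus K$. They agree on $K$. Their total losses are at most $\lambda^7/4$ and at least $3\lambda^7/4$, respectively. No weighting of $K$ approximates both within a factor $1\pm1/3$.

**Bounding the eluder length.** Fix any declarations and any chain. For each chain point, fix a hypothesis that supplies its witness. This hypothesis is unrefuted at that point, so it marks no earlier chain point.

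Winning blocks contain $g\lambda^8$ points in total. Discard these from the chain. Next discard its first $O(g\lambda^8\ell)$ remaining points, or all of them if fewer remain. With a sufficiently large constant, Lemma 4 for the sets $X_\sigma$ applies to these points with $y=|X|$. It shows that all later chain points use only $O(g\lambda^5\ell)$ distinct seeds.

A seed $\sigma$ accounts for at most one chain point in $X_\sigma\cup Y_\sigma$, since every hypothesis with that seed marks this point. Discard these points too. The other chain points assigned to $\sigma$ lie in its own column, in a guessed block that loses. They all lie in the first such block, because the seed is refuted at the end of that epoch.

*Points in losing bursts.* Fix a seed, and consider its remaining chain points in losing bursts. Apply Lemma 4 for the sets $W_\rho$ to the first $O(\lambda^3\ell)$ of them, again with $y=|X|$. The later ones use only $O(\lambda\ell)$ local seeds in this block.

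Each local seed $\rho$ accounts for at most one point of $W_\rho$. It accounts for at most $\lambda^2$ free points in losing bursts, since it is refuted after its first wrong round. Each seed thus accounts for $O(\lambda^3\ell)$ points. The total over all seeds is $O(g\lambda^8\ell^2)$.

*Points in winning bursts.* Each seed accounts for at most $\lambda^4$ remaining points of this kind. Suppose at least $m$ such points remain, and let $X$ be the first $m$. Let $m_r$ count the points of $X$ in round $r$, so that $m_r\le g\lambda^2$.

Discard $X$ and the at most $g\lambda^2$ further winning points in its last round. Also discard the columns that violate (8), which contain at most $\lambda^9\cdot\lambda^{12}=g\lambda^8$ points.

A seed used by any remaining point has guessed correctly in every round of its set $Q_j$ that meets $X$. By (8), its guessed bursts contain at least $y=\lceil m/(2\lambda^6)\rceil\ge g\lambda^2$ points of $X$. Its set $Y_\sigma$ must avoid $X$.

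For the sets $Y_\sigma$, we have $v/u=24g/\lambda^2$. Lemma 4 therefore requires only that $y$ exceed a quantity of order $g\lambda\ell$, which holds for large $\lambda$. The number of these seeds is at most
$$
16\cdot\frac{24g}{\lambda^2}\cdot2\lambda^6\ell=O(g\lambda^4\ell).
$$
They account for $O(g\lambda^8\ell)$ points.

Adding all contributions, every chain has at most $D=O(g\lambda^8\ell^2)$ points. Since $n=g\lambda^{12}$ and $L=2\lambda^7$, we obtain $n\ge c\,DL^{4/7}/\ln^2L$. ∎
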